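# A sharp contrast threshold for edge preservation in Bayesian image deblurring with total variation prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the posterior for image deblurring with a total variation (TV) prior, where the data and the unknown live on the same two-dimensional grid, and ask which edges it preserves. Let $\lambda$ be the noise precision, $\delta$ the strength of the prior, and $\varepsilon\ge0$ the smoothing parameter of the TV. For a straight edge along the grid and a strong prior, we prove that the posterior soft-thresholds the edge. A contrast $h$ is returned as a one-pixel jump of height $(h-h_c)_+$, up to a vanishing error, where $\lambda h_c^2=4\log(\delta/\sqrt\lambda)+8\delta\sqrt\varepsilon$. The threshold does not depend on the blur, and the error is dimension-independent. The lost contrast forms a halo, which we determine and in which pixelwise credibility intervals miss the true image. As a consequence, no choice of $\delta$ gives the TV posterior mean a better convergence rate than a linear filter. The proofs compare free energies of images with different numbers of rows.

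## 1. Introduction

Total variation (TV) regularization [14] is used in image deblurring because its minimizers keep sharp edges [16]. To quantify uncertainty, one turns the penalty into a prior and studies the posterior

$$
\pi_\varepsilon(x)\propto\exp\Big(-\frac\lambda2\|y-Ax\|^2-\delta\sum_\alpha\sqrt{|D_\alpha x|^2+\varepsilon}\Big).\tag{1.1}
$$

Here, $A$ is the blur, $D_\alpha x\in\mathbb R^2$ is the forward difference gradient at pixel $\alpha$, and $\varepsilon=0$ gives the exact TV prior.

The posterior need not inherit the properties of its mode. Lassas and Siltanen [12] showed in one dimension that edge preservation is lost when the unknown is refined and the data are kept fixed. Flock, Liu, Dong and Tong [9], who construct a dimension-independent sampler for (1.1), point out that this result does not concern their model, in which the data have the same resolution as the unknown. This leaves a question open: *when the two resolutions agree, which edges does $\pi_\varepsilon$ preserve, and how does the answer depend on $\varepsilon$?*

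In this paper, we answer this question for a straight edge and large $\delta/\sqrt\lambda$. An edge survives when its contrast exceeds

$$
h_c=\frac{2}{\sqrt\lambda}\sqrt{\log\frac{\delta}{\sqrt\lambda}+2\delta\sqrt\varepsilon},\tag{1.2}
$$

and it then loses the contrast $h_c$. The second term under the root comes from the smoothing. The first is due to entropy and remains for the exact TV prior. We also show that $\delta/\sqrt\lambda$ must be large if the TV posterior mean is to remove the noise.

Besides [12], the closest earlier work is by Louchet and Moisan [13]. They analyze the posterior mean for TV denoising on a fixed grid and prove that it has no staircasing. Everink [8] observes numerically that posterior means under Laplace difference priors keep large edges and smooth out small ones. In sparse regression, the Laplace posterior is known to be worse than its mode [5], whereas suitably scaled Laplace wavelet priors outperform Gaussian priors [1]. The dimension-independent marginal estimates in [6, 9] require diagonal dominance or a bounded condition number, and do not reach our regime. We are not aware of an earlier threshold, edge profile, or risk lower bound for the two-dimensional posterior (1.1).

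Two ideas come from statistical mechanics. The shape of a random interface is governed by a surface tension that includes entropy [7, 10, 15], and a chemical potential can be computed by inserting a particle [17]. We insert and delete rows of pixels instead. No theorem from these works is needed.

**Contributions.**

- We prove the threshold (1.2) for every nonnegative, finitely supported point spread function (PSF), including singular ones.
- We determine the bias at every distance from the edge and show that credibility intervals fail on a band of width proportional to $\delta/\sqrt\lambda$.
- We prove that the mean squared error of the posterior mean on an $n\times n$ image is at least of order $n^{-2/3}$ for every $\delta$.

**Notation.** Pixels are written $(t,j)$, where $t$ is the row. Positive constants $c,C,\ell_0,\gamma$, and those in $O(\cdot)$, depend only on the PSF and on the constant $K$ in Assumption 2.1, unless stated otherwise. In particular, they do not depend on $n$. We write $s_+=\max(s,0)$ and $\log_+s=(\log s)_+$.

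**Outline.** Section 2 describes the setting. Section 3 states the threshold, Section 4 the halo, and Section 5 the error bound. We conclude in Section 6. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Problem setting

We use $n\times n$ images with $n$ even and periodic boundary conditions. The matrix $A$ is the convolution with a nonnegative PSF of radius $r\ge0$ and total mass one. The true image $f$ equals $h/2$ on the rows $1,\dots,n/2$ and $-h/2$ on the other rows. It thus consists of two bands separated by two edges. The data are $y=Af+\lambda^{-1/2}\xi$ with $\xi\sim\mathcal N(0,I)$.

The problem has three dimensionless parameters,

$$
\ell=\delta/\sqrt\lambda,\qquad H=h\sqrt\lambda,\qquad \kappa=\delta\sqrt\varepsilon .
$$

From now on, we measure intensities in units of the noise level $\lambda^{-1/2}$. Then $f_t=\pm H/2$ and $\pi_\varepsilon\propto e^{-V}$, where

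$$
V(x)=\tfrac12\|A(x-f)\|^2-\langle\xi,A(x-f)\rangle+\sum_{t,j}\psi(z_{t,j}),
$$

$$
\psi(z)=\sqrt{|z|^2+\kappa^2},\qquad z_{t,j}=\ell\,(x_{t+1,j}-x_{t,j},\;x_{t,j+1}-x_{t,j}).
$$

**Assumption 2.1.** For a fixed $K\ge1$ and a sufficiently large $\ell_0$,

$$
\ell\ge\ell_0,\qquad 1\le H\le\log\ell,\qquad 0\le\kappa\le\log\ell,\qquad \ell H\le Kn .
$$

Note that there is no upper bound on $n$.

### 2.2. The edge profile

The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of the noise $\xi$ and a posterior sample $x\sim\pi_\varepsilon$. The posterior mean is $\hat x=\mathbb E[x\mid\xi]$. The joint law is invariant under shifts along the rows, so that

$$
m_t=\mathbb E\,x_{t,j}
$$

does not depend on $j$. We call $m$ the edge profile. We denote by $\beta_t=\operatorname{sign}(f_t)(f_t-m_t)$ the bias toward the other band, and by $\rho_t$ the distance of row $t$ to the nearest edge, with $\rho_t=1$ for rows adjacent to an edge.

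## 3. Edge threshold with dimension-independent error

The profile describes both individual samples and the posterior mean.

**Proposition 3.1.** *Under Assumption 2.1, there is $\gamma>0$ such that, with $\eta=\ell^{-\gamma}$, every pixel satisfies*

$$
\mathbb P(|x_{t,j}-m_t|>\eta)+\mathbb P(|\hat x_{t,j}-m_t|>\eta)\le C\ell^{-10}.
$$

*Proof.* See Lemma A.3. ∎

Our main theorem determines every jump of the profile.

**Theorem 3.2.** *Let $H_c=2\sqrt{\log\ell+2\kappa}$. Under Assumption 2.1,*

$$
\max_t\Big|\,(m_{t+1}-m_t)-\Big(1-\frac{H_c}{H}\Big)_+(f_{t+1}-f_t)\Big|\le C\,\frac{\log\log\ell}{\sqrt{\log\ell}} .
$$

Below the threshold, all jumps vanish as $\ell\to\infty$. Above it, the posterior undoes the blur and places a one-pixel jump of height $H-H_c$ at the correct position.

The following heuristic explains the constant. Where $\ell x$ rises by $\Gamma\gg1$ per row, a difference $w$ along a row costs only about $w^2/(2\Gamma)$. A pixel on such a slope therefore gains the entropy $\frac12\log\Gamma$. It also saves the energy $\kappa$ that it would pay in a flat region, and it pays the misfit $\beta^2/2$. In equilibrium, $\beta^2\approx\log\Gamma+2\kappa$. The slope becomes a jump when $\Gamma\approx\ell$, which happens at $\beta\approx H_c/2$ on each side.

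**Remark 3.3.** The effect is not caused by the noise, since the proofs are unchanged for $\xi=0$. The maximum a posteriori (MAP) estimate behaves differently. For $\xi=0$, $\varepsilon=0$ and $n\gg\ell$, a MAP estimate is $\theta f$ with $(1-\theta)H=O(\ell/n)$. Indeed, $A^{\rm T}Af$ has the sign of $f$, so the dual variable in the optimality condition moves monotonically between $1$ and $-1$ across each band.

## 4. Halos and credibility intervals

We now describe where the lost contrast goes. We take $\kappa\le2$, which includes the exact TV prior.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $\kappa\le2$. Then, for every row,*

$$
|\beta_t-\mu_t|\le C\,\frac{\log(2+\mu_t)}{1+\mu_t},\qquad\text{where }\ \mu_t=\min\Big\{\frac H2,\ \sqrt{\log_+(\ell/\rho_t)}\Big\}.\tag{4.1}
$$

*If, in addition, $H\le2\sqrt{\log\ell}-1$, then for all $t,t'$,*

$$
|m_t-m_{t'}|\le C\,\frac{|t-t'|}{\ell\,e^{-H^2/4}}+2\eta .\tag{4.2}
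$$

*Proof.* See Appendix A.3. ∎

By (4.2), an edge of fixed contrast is spread over at least order $\ell$ pixels. By (4.1), a preserved edge is still surrounded by a halo of that width. The credibility intervals do not reflect this bias.

**Corollary 4.2.** *Suppose that Assumption 2.1 holds, $\kappa\le2$, and $H$ exceeds a sufficiently large constant. At every pixel with $\rho_t\le c\ell$, the equal-tailed 90% credibility interval contains $f_t$ with probability at most $C\ell^{-10}$.*

*Proof.* By (4.1), $\beta_t\ge1$. If the interval contains $f_t$, then the posterior gives mass at least $0.05$ to $\{|x_{t,j}-m_t|\ge1\}$. Now apply Proposition 3.1 and Markov's inequality. ∎

## 5. Error of the posterior mean

A weak prior avoids wide halos but leaves the noise in the image. The next result quantifies this trade-off and does not need Assumption 2.1.

**Theorem 5.1.** *Fix $H\ge1$. There is $c>0$, depending only on $H$ and the PSF, such that for all sufficiently large $n$, all $\ell>0$ and all $\kappa\in[0,2]$,*

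$$
\frac1{n^2}\,\mathbb E\|\hat x-f\|^2\ \ge\ c\Big(\min\Big\{\frac\ell n,1\Big\}+\frac1{(1+\ell)^2}\Big).
$$

*In particular, the error is at least of order $n^{-2/3}$.*

*Proof.* See Appendix A.4. ∎

Suppose that the data and the unknown are refined together, with $h$, $\lambda$ and the discrete PSF fixed. If the error tends to zero, then $\ell\to\infty$ and $\ell/n\to0$, and Theorem 3.2 shows that all one-pixel jumps of the profile vanish. The posterior mean therefore cannot both converge to $f$ and keep the edge sharp at the pixel scale. This is a counterpart of [12] in two dimensions and at equal resolutions.

**Remark 5.2.** In denoising, a linear filter already attains the rate $n^{-2/3}$ [2]. The MAP estimate does better, by the argument of [11], which we recall for $A=I$ and $\varepsilon=0$. Write $\xi=\bar\xi\mathbf 1+D^{\rm T}q$ with $q=D(D^{\rm T}D)^+\xi$. The entries of $q$ have variance $O(\log n)$, so $\max_\alpha|q_\alpha|\le\ell$ with high probability for $\ell=C\log n$. The error $v$ of the MAP estimate then satisfies $\frac12\|v\|^2\le n|\bar\xi|\,\|v\|+2\ell\,{\rm TV}(f)$. Hence $n^{-2}\|v\|^2=O(n^{-1}\log n)$ in probability.

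## 6. Conclusions

At equal resolution of data and unknown, a strong TV prior soft-thresholds a straight edge at the level (1.2). Smoothing the TV adds $8\delta\sqrt\varepsilon$ to $\lambda h_c^2$, and removing the smoothing does not remove the threshold.

Our results are asymptotic in $\ell$, and we have not tracked the constants. The experiments in [9] have $\ell\approx0.36$ and lie outside our regime. The proofs use periodic boundary conditions and an edge parallel to the grid. Slanted and curved edges, and a matching upper bound in Theorem 5.1, remain open.

## Appendix A. Proofs

We first derive identities for row averages and then prove the theorems. The technical lemmas are in Appendix A.5. Each of them uses only Appendix A.1 and the lemmas before it.

### A.1. Row identities

This subsection holds for all parameter values.

**Lemma A.1.** *For every vector $v$, $\operatorname{Var}\langle v,Ax\rangle\le2\|v\|^2$. For every affine function $\varphi$ and $q\ge1$, $(\mathbb E|\varphi(x)|^q)^{1/q}\le C_q\,\mathbb E|\varphi(x)|$.*

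*Proof.* Since $V-\frac12\|Ax\|^2$ is convex, the Brascamp–Lieb inequality [4] gives $\operatorname{Cov}(Ax\mid\xi)\preceq I$. This matrix is also the Jacobian of $\xi\mapsto A\hat x$. The first claim follows from the Gaussian Poincaré inequality.

Conditionally on $\xi$, the second claim is Borell's moment inequality for log-concave laws [3]. Let $Y(\xi)=\mathbb E[|\varphi|\mid\xi]$. Then $\|\nabla Y\|=\|\operatorname{Cov}(|\varphi|,Ax\mid\xi)\|\le CY$. So $\log Y$ is $C$-Lipschitz, and Gaussian concentration gives $\mathbb EY^q\le C_q(\mathbb EY)^q$. ∎

Write $z=(g,w)$, $\nu=(\nu^1,\nu^2)=\nabla\psi(z)$ and $u=x-m$. Define

$$
\begin{gathered}
b_t=m_t-f_t,\qquad d_t=m_{t+1}-m_t,\qquad U_t=\mathbb E|u_{t,j}|,\\
G_t=\mathbb E|z_{t,j}|,\qquad W_t=\mathbb E|w_{t,j}|,\qquad Q_t=\mathbb E[\nu_{t,j}\cdot z_{t,j}],\\
p_t=\mathbb E\nu^1_{t,j},\qquad S_t=\ell(1-|p_t|),\qquad e_t=G_t-\ell p_td_t ,
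\end{gathered}
$$

and let $\sigma_t\in\{\pm1\}$ be the sign of $p_t$. We extend these sequences periodically. We have $\ell|d_t|\le\mathbb E|g_{t,j}|\le G_t$ and $w^2=(|z|-|g|)(|z|+|g|)$. Therefore,

$$
e_t\ge G_tS_t/\ell\ge S_t|d_t|,\qquad W_t^2\le2e_tG_t,\qquad G_t-\sigma_t\ell d_t\le2e_t .\tag{A.1}
$$

Since $\psi-\nu\cdot z=\kappa\sqrt{1-|\nu|^2}$ and $1-|\nu|^2\le2(1-\sigma_t\nu^1)$,

$$
\mathbb E\psi(z_{t,j})-\kappa\le Q_t\le G_t\le Q_t+\kappa\sqrt{2S_t/\ell}.\tag{A.2}
$$

Let $a$ be the sequence of row sums of the PSF, and let $k$ be its autocorrelation. Then $k$ is a symmetric, positive semidefinite probability kernel on $[-2r,2r]$, and $k_0>0$. We have

$$
\partial_{t,j}V=[A^{\rm T}(A(x-f)-\xi)]_{t,j}+\ell(\nu^1_{t-1,j}-\nu^1_{t,j}+\nu^2_{t,j-1}-\nu^2_{t,j}).\tag{A.3}
$$

The first term has mean $(k*b)_t$ and, by Lemma A.1, variance at most $C$. Integration by parts gives $\mathbb E\,\partial_{t,j}V=0$ and $\mathbb E[u_{t,j}\partial_{t,j}V]=1$. Put $\Phi_t=\ell\,\mathbb E[\nu^1_{t,j}u_{t+1,j}]$. Using shift invariance in $j$ and $\ell u_{t,j}=\ell u_{t+1,j}-g_{t,j}+\ell d_t$, the two identities become

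$$
\ell(p_t-p_{t-1})=(k*b)_t,\tag{A.4}
$$

$$
Q_t-\ell p_td_t=\Phi_t-\Phi_{t-1}+1+O(U_t).\tag{A.5}
$$

With $\Psi_t=\Phi_t+\ell p_tb_{t+1}$, they combine to

$$
Q_t+b_t(k*b)_t=\Psi_t-\Psi_{t-1}+\ell p_t(f_{t+1}-f_t)+1+O(U_t).\tag{A.6}
$$

Finally, compare $u_{t,j}$ with the average of $Au$ over $q\le n$ consecutive pixels of row $t$. Lemma A.1 gives

$$
U_t\le\sqrt{2/q}+Cq\,o_t,\qquad o_t:=\ell^{-1}\sum_{|i-t|\le r}G_i .\tag{A.7}
$$

In the following, we set

$$
\bar\kappa=2+\kappa,\qquad B=H\bar\kappa,\qquad R=4r+2,\qquad S_*=c_0\ell/\bar\kappa^2,
$$

where $c_0$ is a small constant fixed in Appendix A.5. Under Assumption 2.1, $B\le C\log^2\ell$.

### A.2. Proof of Theorem 3.2

Let $X=\log^6\ell$, $\beta_*=H_c/2$ and $\vartheta=\log\log\ell/\sqrt{\log\ell}$. Fix a row $t_0$.

Suppose first that $S_{t_0}\ge X/2$. By (A.1) and (A.13), $|d_{t_0}|\le C\bar\kappa/X+2\eta\le\vartheta$. If an edge lies between $t_0$ and $t_0+1$, the upper bound in Lemma A.5 gives

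$$
H\le|d_{t_0}|+|b_{t_0}|+|b_{t_0+1}|\le H_c+C\vartheta .
$$

Hence the claim holds at $t_0$.

Suppose now that $S_{t_0}<X/2$. Apply Lemma A.6 at level $X$, with the normalization stated there. Lemma A.5 gives $\beta_{t_\pm}=\beta_*+O(\vartheta)$. We show that

$$
\beta_t=\beta_*+O(\vartheta)\qquad\text{for all }t\in[t_-,t_+].\tag{A.8}
$$

All sums below are restricted to this interval. By (A.1) and (A.13),

$$
\sum_{|t|\le T}S_t|d_t|\le CT\qquad(T\ge1).\tag{A.9}
$$

By Lemma A.6, $S_t\ge c\beta_*|t|$ for $|t|>2r$, and $|t_\pm|\le X+2r$. Summing (A.9) over dyadic ranges gives $\sum_{|t|>2r}|d_t|\le C\log X/\beta_*\le C\vartheta$. This proves (A.8) for $t\le-2r$ and for $t\ge2r+1$.

For the remaining rows, set $v_t=m_t-m_{-2r}$ on $[-2r,0]$, $v_t=m_t-m_{2r+1}$ on $[1,2r+1]$, and $v_t=0$ elsewhere. Let $\chi_t=1$ for $t\le0$ and $\chi_t=-1$ for $t\ge1$. Then $b=\beta_*\chi+v+O(\vartheta)$ on $[t_-,t_+]$. By (A.14), $\chi_tv_t\ge-4\eta$ and $J:=m_{2r+1}-m_{-2r}\ge-4\eta$. Since $S_{t-1}-S_t=(k*b)_t$ here, summation by parts and (A.9) give

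$$
\langle v,k*b\rangle=\sum_tS_t(v_{t+1}-v_t)=\sum_{|t|\le2r}S_td_t-JS_0\le C .
$$

On the other hand, $\langle v,k*v\rangle\ge0$, and the symmetry of $k$ gives $k_0\le\chi_t(k*\chi)_t\le1$. Therefore,

$$
\langle v,k*b\rangle\ge(k_0\beta_*-C\vartheta)\|v\|_1-C\beta_*\eta .
$$

So $\|v\|_1\le C/\beta_*$, and (A.8) follows.

By (A.8), $d_{t_0}=O(\vartheta)$ if $t_0\ne0$, and $d_0=H-H_c+O(\vartheta)$. Since $d_0\ge-4\eta$ by (A.14), we obtain $d_0=(H-H_c)_++O(\vartheta)$. ∎

### A.3. Proof of Theorem 4.1

We keep $X$ and $\vartheta$ from Appendix A.2. Now $B$ is comparable to $H$, and $S_*$ is comparable to $\ell$.

If $S_t<X/2$, the preceding proof gives $\beta_t=\sqrt{\log\ell}+O(\vartheta)$, $\rho_t\le CX$ and $H\ge2\sqrt{\log\ell}-C\vartheta$. These imply (4.1).

If $S_t\ge X/2$, Lemma A.5 gives

$$
b_t^2=\log(\ell/S_t)+O(1),\tag{A.10}
$$

where the lower bound is trivial when $S_t>S_*/2$. It remains to estimate $S_t$ for these rows.

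*Lower bound on $S_t$.* If $6S_t\le S_*$, apply Lemma A.6 at level $3S_t$. Together with Lemma A.5 at $t_\pm$, it gives $\beta_t>0$, $\rho_t\le CS_t$ and $H^2/4\ge\log(\ell/S_t)-C$. Hence

$$
S_t\ge c\,\ell e^{-\mu_t^2}.\tag{A.11}
$$

This also holds if $6S_t>S_*$. By (A.10), $b_t^2\le\mu_t^2+C$. This proves (4.1) when $\mu_t$ is bounded, and it shows that $|b_i|\le\mu_i+C$ for all rows $i$.

*Upper bound on $S_t$.* Let $\mu_t$ be large. By symmetry, we may assume that the nearest edge lies between rows $0$ and $1$. If $S_0\ge X$, Lemma A.5 gives $|d_0|\le C/H$. Then $\max(|b_0|,|b_1|)\ge H/2-C/H$, and (A.10) gives $S_0\le C\ell e^{-H^2/4}$. Summing (A.4) from the edge to row $t$ and using $|b_i|\le\mu_i+C$, we find in all cases

$$
S_t\le X+C\ell e^{-H^2/4}+C\rho_t\sqrt{\log(\ell/\rho_t)} .
$$

By (A.10), $b_t^2\ge\mu_t^2-C\log\mu_t$. Moreover, $6S_t\le S_*$, so $\beta_t=|b_t|$. This proves (4.1).

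If $H\le2\sqrt{\log\ell}-1$, the case $S_t<X/2$ cannot occur. Then (A.11) gives $S_t\ge c\ell e^{-H^2/4}$ for all $t$. Dividing (A.13) by $\min_IS$ and using $S_t|d_t|\le e_t$ proves (4.2). ∎

### A.4. Proof of Theorem 5.1

The error equals $n^{-1}\sum_tb_t^2+n^{-2}\sum_{t,j}\operatorname{Var}\hat x_{t,j}$.

*Variance.* Let $\Sigma=\mathbb E\operatorname{Cov}(x\mid\xi)$. Gaussian integration by parts gives $\mathbb E[\hat x\,\xi^{\rm T}]=\Sigma A^{\rm T}$. By Bessel's inequality, $\sum\operatorname{Var}\hat x_{t,j}\ge\|\Sigma A^{\rm T}\|_F^2$.

For $\kappa>0$, (A.3) gives $\mathbb E\,\partial^2_{t,j}V=\operatorname{Var}\partial_{t,j}V\le C(1+\ell^2)$. Applying this at the pixels $(t+1,j)$ and $(t,j+1)$ shows that $\ell^2\,\mathbb E\nabla^2\psi(z_{t,j})\preceq C(1+\ell^2)I$. Consequently,

$$
\mathbb E\langle v,\nabla V\rangle^2=\mathbb E\langle v,\nabla^2V\,v\rangle\le\|v\|^2+C(1+\ell^2)\|Dv\|^2 .
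$$

The bound on the left-hand side extends to $\kappa=0$ by Fatou's lemma.

Let $E$ be the real span of the Fourier modes with frequency at most $c/(1+\ell)$. For a unit vector $v\in E$, the identity $\mathbb E[\langle v,x-\hat x\rangle\langle v,\nabla V\rangle]=1$ and the Cauchy–Schwarz inequality give $\langle v,\Sigma v\rangle\ge c$. The matrix $A^{\rm T}$ maps $E$ onto itself with singular values at least $1/2$. Hence $\|\Sigma A^{\rm T}\|_F^2\ge c\dim E\ge cn^2/(1+\ell)^2$. This proves the theorem for bounded $\ell$.

*Bias.* Let $\ell$ be large. If $\|b\|_1>nH/4$, the squared bias is at least $H^2/16$. Otherwise, the averages of $m$ over the two bands differ by at least $H/2$, so $\sum_tG_t\ge\ell H/2$. Sum (A.6) over all rows, and use (A.2), (A.7) with $q=1$, and $\ell|p_0-p_{n/2}|\le\|b\|_1$. This gives $\sum_tG_t\le2H\|b\|_1+Cn$. Therefore, Assumption 2.1 holds with $K=C(1+H^2)$.

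By (4.2), $|m_t-m_{1-t}|\le H/2$ for $1\le t\le c\ell$. For these $t$, $b_t^2+b_{1-t}^2\ge H^2/8$. The squared bias is thus at least $c\ell/n$. ∎

### A.5. Some technical lemmas

Assumption 2.1 is in force throughout. The first lemma also covers images with $n$ columns whose two bands have any heights in $[n/4,n]$. Appendix A.1 applies to such images without change.

**Lemma A.2.** *Each band contains a row $t$ with $\rho_t>R$ such that $Q_i+U_i+|b_i|\le C$ for $|i-t|\le2r+1$. Moreover, for every row $t$ and every interval $I$ with $|I|\le\ell H$,*

$$
\sum_{i\in I}G_i\le C\ell B,\qquad|b_t|\le CB,\qquad|S_t-S_{t-1}|\le CB .\tag{A.12}
$$

*Proof.* Let $\mathcal E_t=(a*b)_t^2+\sum_{|i-t|\le R}Q_i$. Call $t$ quiet if $\rho_t>R$ and $\mathcal E_t\le C_0$, for a large constant $C_0$. By (A.2) and (A.7) with $q=1$, we have $U_t\le C+C\mathcal E_t/\ell$. Within distance $2r+1$ of a quiet row, and for large $\ell$, the same inequalities give $U_i\le C$ and $|b_i|\le\sqrt{C_0}+1$.

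Sum (A.6) over all rows. Since $\sum b_t(k*b)_t=\sum(a*b)_t^2$, we obtain $\sum_t\mathcal E_t\le C(n+\ell H)\le Cn$. So each band contains a quiet row if $C_0$ is large.

Next, sum (A.6) over $I=(t_1,t_2]$, where $t_1,t_2$ are quiet and $I$ crosses a bounded number of edges. We have $|\Psi_{t_i}|\le CC_0\ell$. Also, $\sum_Ib_t(k*b)_t$ differs from $\sum_I(a*b)_t^2$ by at most $CC_0$. Hence

$$
\sum_{t\in I}\mathcal E_t\le C|I|+CC_0\ell H,
$$

with $C$ independent of $C_0$. If $t_1,t_2$ are consecutive quiet rows, the left-hand side is at least $C_0(|I|-4R-1)$. For $C_0\ge2C$, this forces $|I|\le C\ell H$.

Any interval of length at most $\ell H$ can therefore be enlarged to one with quiet ends and length at most $C\ell H\le Cn$. The last display and (A.2) give the first bound in (A.12). The second follows by summing increments from the nearest quiet row, and the third follows from (A.4). ∎

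**Lemma A.3.** *There is $\gamma>0$ such that $U_t\le\eta^2$ for all $t$, where $\eta=\ell^{-\gamma}$. Consequently, Proposition 3.1 holds, and $|\Phi_t|\le\eta S_t+C$.*

*Proof.* By (A.12), any $\lceil\sqrt\ell\rceil$ consecutive rows include one with $o_i\le CB\ell^{-1/2}$. At such a row, (A.7) with $q=\lceil\ell^{1/3}\rceil$ gives $U_i\le CB\ell^{-1/6}$. Sum (A.5) between two such rows on either side of $t$. Using (A.2), $e_i\ge0$ and $|\Phi_{i-1}|\le\ell U_i$, we get $e_t\le CB\ell^{5/6}$. Then (A.1) yields, for every row,

$$
\mathbb E|u_{t,j+1}-u_{t,j}|=W_t/\ell\le CB\ell^{-1/12}.
$$

Compare $(a*u_{\cdot,0})_t$ with the average of $Au$ over $\lceil\ell^{1/18}\rceil$ consecutive pixels of row $t$. Lemma A.1 gives $\mathbb E|(a*u_{\cdot,0})_t|\le CB\ell^{-1/36}$.

It remains to remove $a$. Up to a shift and a nonzero constant, convolution with $a$ is a product of at most $2r$ operators $v\mapsto(v_{t+1}-\zeta v_t)_t$ with $\zeta\in\mathbb C$. Here $\zeta\ne1$, because $a$ has mass one. Let $v$ be obtained by applying some of these factors to $u_{\cdot,0}$, and suppose that $\mathbb E|v_{t+1}-\zeta v_t|\le\ell^{-s}$ for all $t$, where $s\in(0,1)$.

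Put $T=\lceil\ell^{s/2}\rceil$. By (A.12), any $T$ consecutive indices include one with $\mathbb E|v_{i+1}-v_i|\le CB/T$. There, $|1-\zeta|\,\mathbb E|v_i|\le\ell^{-s}+CB/T$. We propagate this bound forward if $|\zeta|\le1$ and backward otherwise, and obtain

$$
\mathbb E|v_t|\le C(T\ell^{-s}+B/T)\le\ell^{-s/3}\qquad\text{for all }t .
$$

Removing the factors one at a time proves $U_t\le\eta^2$.

Lemma A.1 with a large $q$ now gives Proposition 3.1, using Jensen's inequality for $\hat x$. It also gives $\mathbb E[|u_{t,j}|;|u_{t,j}|>\eta]\le C\ell^{-10}$. Finally, $|\Phi_t|=\ell\,|\mathbb E[(1-\sigma_t\nu^1_{t,j})u_{t+1,j}]|$, and $1-\sigma_t\nu^1_{t,j}\in[0,2]$ has mean $S_t/\ell$. ∎

We call a row steep if $S_t\le S_*$.

**Lemma A.4.** *For every interval $I$,*

$$
\sum_{t\in I}e_t\le C\sum_{t\in I}\big(1+\kappa\sqrt{S_t/\ell}\big)+2\eta\min_IS .\tag{A.13}
$$

*Let $c_0$ be small, and let $I=[t_1,t_2)$ consist of steep rows. Then $|I|\le n/10$, the sign $\sigma_t=\sigma$ is constant on $I$, $G_t\ge c\ell/(S_t+B)$ on $I$, and*

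$$
\sigma(m_{t_2}-m_{t_1})\ge\frac1{2\ell}\sum_{t\in I}G_t-4\eta .\tag{A.14}
$$

*Proof.* For (A.13), sum (A.5) and use (A.2), Lemma A.3, (A.12) and $\eta B\le1$.

We have $\mathbb E|\nu_{t,j}-(\sigma_t,0)|^2\le2S_t/\ell$. Hence (A.3) and (A.12) give $\operatorname{Var}\partial_{t,j}V\le C\ell(S_t+B)$. Since $w=\nu^2\psi(z)$, Lemma A.1 also gives $W_t\le C\sqrt{S_t/\ell}\,(G_t+\kappa)$. Integration by parts then shows

$$
1=\mathbb E[(x_{t,j}-x_{t,j+1})\partial_{t,j}V]\le C\ell^{-1}W_t\sqrt{\ell(S_t+B)}\le C(G_t+\kappa)(S_t+B)/\ell .
$$

On steep rows, with $c_0$ small, this yields $G_t\ge c\ell/(S_t+B)\ge c\bar\kappa^2/(2c_0)$. By (A.12), $|I|\le Cc_0\ell H\le n/10$. The sign is constant because $|p_t|\ge1/2$ and $|p_t-p_{t-1}|\le CB/\ell$.

Finally, (A.13) gives $2\sum_Ie_t\le C|I|+4\eta\ell\le\frac12\sum_IG_t+4\eta\ell$. The last inequality in (A.1) now proves (A.14). ∎

The next lemma is the main step. It makes the balance described in Section 3 rigorous.

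**Lemma A.5.** *There is a constant $C_1$ such that, if $S_t\ge C_1B^2$, then $\sum_{|i-t|\le R}|d_i|\le C/B$ and*

$$
b_t^2\le\log(\ell/S_t)+2\kappa+C\log\bar\kappa .
$$

*If also $S_t\le S_*/2$, then*

$$
b_t^2\ge\log(\ell/S_t)+2\kappa-C\log\bar\kappa .
$$

*Proof.* Let the band containing $t$ have height $N$, with the other band fixed, and define

$$
F(N)=\frac1n\,\mathbb E\log\int e^{-V(x)}\,{\rm d}(\ell x).
$$

Let $\mathsf h$ denote differential entropy. By the Gibbs variational principle,

$$
nF(N)\ge\mathsf h(\ell x\mid\xi)-\mathbb EV\tag{A.15}
$$

for every joint law of $(x,\xi)$ with the prescribed law of $\xi$. Equality holds for the posterior.

We obtain trial laws by deleting rows from $(x,\xi)$ and inserting new ones. Inserted rows of $\xi$ are fresh independent noise. Since conditioning reduces entropy, a deletion lowers $\mathsf h(\ell x\mid\xi)$ by at most the entropy of the deleted rows of $\ell x$ given the remaining rows. We use that a real variable $Y$ has entropy at most $\log(6\,\mathbb E|Y|)$. All changes below are in expectation and per column.

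*Step 1: the free energy of one row.* Let $i$ be the row from Lemma A.2 in the band of height $N$. Inserting or deleting a row there, as follows, changes the likelihood part of $V$ by $O(1)$.

First, insert a copy of row $i$, adding independent uniform variables on $[-1,1]$ to $\ell x$. The entropy does not decrease, and the prior part of $V$ increases by at most $\mathbb E\psi(z_{i,j})+C\le\kappa+C$.

Second, delete row $i$. The entropy decreases by at most $\log(6G_i)\le C\log\bar\kappa$. Two prior terms, each at least $\kappa$, are replaced by $\psi(z_{i-1,j}+(g_{i,j},0))$. The function $\tilde\psi=\psi-\kappa$ is convex and satisfies $\tilde\psi(2z)\le4\tilde\psi(z)$. By (A.2), the new term therefore has mean at most $\kappa+2Q_{i-1}+2Q_i\le\kappa+C$.

Applying (A.15) to both operations gives

$$
F(N+1)-F(N)=-\kappa+O(\log\bar\kappa)\qquad(n/4\le N<n).\tag{A.16}
$$

*Step 2: a window around $t$.* Return to $N=n/2$. Set $\Gamma=\ell/S_t$ and $L=\lfloor c_1S_t/B^2\rfloor$. We choose $c_1$ small and then $C_1$ large, so that $R\le L\le n/30$ and, by (A.12), $S_t/2\le S_i\le2S_t$ for $|i-t|\le5L$. On this window, (A.13) and (A.1) give

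$$
\sum e_i\le C\bar\kappa L,\qquad\sum G_i\le C\bar\kappa\Gamma L,\qquad\sum|d_i|\le C/B .\tag{A.17}
$$

This proves the first claim. If $S_t\le S_*/2$, all rows of the window are steep, and the factors $\bar\kappa$ can be dropped.

One of the intervals $[t-5L,t]$ and $[t,t+5L]$ lies in the band of $t$. On it, $x-f=b_t+O(1/B)$ in $L^2(\mathbb P)$, by (A.17) and Lemmas A.1 and A.3. Choose $t_1$ in its second fifth and $t_2$ in its fourth fifth, so that $M=t_2-t_1\in[L,3L]$. In the steep case, Markov's inequality lets us require $e_i\le C$ and $G_i\le C\Gamma$ at both rows. By (A.1) and Lemma A.1, $\mathbb Ew_{i,j}^2\le C\Gamma$ there.

*Step 3: deletion.* Delete the $M-1$ rows strictly between $t_1$ and $t_2$. By the triangle inequality, the prior part of $V$ does not increase.

Only $O(M)$ rows of $A(x-f)$ are affected. Before and after the deletion, they equal $b_t+O(1/B)$ in $L^2(\mathbb P)$. Since $|b_t|\le CB$ and $\xi$ is centered, each contributes $b_t^2/2+O(1)$. So the likelihood part decreases by $(M-1)b_t^2/2+O(M)$.

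Given the remaining rows, the deleted rows of $\ell x$ are parametrized with unit Jacobian by the variables $g_{i,0},w_{i,0},\dots,w_{i,n-2}$. By (A.1) and (A.17), the average of $W_i$ over these rows is at most $C\bar\kappa\sqrt\Gamma$. Also, $\log(6G_i)\le n$ by (A.12). By Jensen's inequality, the entropy decreases by at most $(M-1)(\frac12\log\Gamma+C\log\bar\kappa)$. Thus,

$$
F(N-M+1)\ge F(N)+\tfrac12(M-1)(b_t^2-\log\Gamma)-CM\log\bar\kappa .
$$

Comparing with (A.16) proves the upper bound.

*Step 4: insertion.* In the steep case, fill the gap left in Step 3 with $2M-1$ new rows. In each column, let $\ell x$ interpolate linearly between rows $t_1$ and $t_2$, and add independent uniform variables on $[-\sqrt\Gamma,\sqrt\Gamma]$ to the new pixels. This adds at least $(2M-1)\frac12\log\Gamma$ to the entropy. As in Step 3, the likelihood part exceeds that of the original image by $Mb_t^2/2+O(M)$.

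For the prior part, let $\Delta_j=\ell(x_{t_2,j}-x_{t_1,j})$. Note that $\Gamma M\ge c\ell/B^2\gg\eta\ell$. Lemma A.4 and Proposition 3.1 give $\sigma\Delta_j\ge c\Gamma M$ outside an event of probability $C\ell^{-10}$. Since $\Gamma\ge\bar\kappa^2/c_0$ is large, all $2M$ new gradients $(g',w')$ in column $j$ then satisfy $\sigma g'\ge c\Gamma$. Therefore,

$$
\sum\psi(g',w')\le|\Delta_j|+\frac C\Gamma\sum(w'^2+\kappa^2).
$$

The old prior terms in this column sum to at least $|\Delta_j|$, and $\mathbb Ew'^2+\kappa^2\le C\Gamma$. On the exceptional event, the increase is at most $CM(\sqrt\Gamma+|w_{t_1,j}|+|w_{t_2,j}|)$, which contributes $O(M)$ by the Cauchy–Schwarz inequality. So the prior part increases by at most $CM$, and

$$
F(N+M)\ge F(N)+\tfrac12M(\log\Gamma-b_t^2)-CM\log\bar\kappa .
$$

Comparing with (A.16) proves the lower bound. ∎

The last lemma shows that $S$ can be small only near an edge. We use the symmetry $x_{t,j}\mapsto-x_{t+n/2,j}$, which exchanges the edges and reverses the sign of $p$.

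**Lemma A.6.** *Let $c_0$ be small and $C_2$ large. Suppose that $C_2B^2\le X\le S_*/2$ and $S_{t_0}<X/2$. After applying the symmetry if necessary, there is an interval $[t_-,t_+]$ with $t_-<t_0<t_+$ that contains the edge between rows $0$ and $1$, and no other edge, such that:*

1. *$p_t>0$ and $S_t\le X$ on $[t_-,t_+]$, while $S_{t_\pm}\ge X/2$ and $\rho_{t_\pm}>R$;*
2. *$\beta:=\min(\beta_{t_-},\beta_{t_+})$ satisfies $\beta\ge2$ and $H\ge2\beta-4\eta$;*
3. *$\beta_t\ge\beta-4\eta$ and $S_t\ge\frac\beta2(|t|-2r)$ on $[t_-,t_+]$.*

*Proof.* Consider the maximal interval around $t_0$ on which $S\le X$. By Lemma A.4, its length is at most $n/10$, and we may assume that $p>0$ on it.

To the right of $t_0$, the sequence $S$ passes from below $X/2$ to above $X$ in steps of at most $CB$. For large $C_2$, it therefore sets more than $4R$ strict records in $[X/2,X]$. Choose one, $t_+$, with $\rho_{t_+}>R$. By (A.4) and Lemma A.5,

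$$
0>S_{t_+-1}-S_{t_+}=(k*b)_{t_+}=b_{t_+}+O(1/B),\qquad b_{t_+}^2\ge\log(1/c_0)-C .
$$

Decreasing $c_0$ preserves the earlier lemmas and their constants. So we can make $b_{t_+}$ negative and larger in absolute value than any given constant. In the same way, we find $t_-<t_0$ with $b_{t_-}$ large and positive.

By (A.14),

$$
f_{t_+}-f_{t_-}=m_{t_+}-m_{t_-}+b_{t_-}-b_{t_+}\ge|b_{t_-}|+|b_{t_+}|-4\eta>0 .
$$

Hence the interval contains the rising edge, and claims 1 and 2 follow.

Applying (A.14) within each band gives $\beta_t\ge\beta-4\eta$. By Lemma A.5, we also have $\beta_t\ge\beta/2$ on the $2r$ rows beyond $t_\pm$. Thus $(k*b)_t\le-\beta/2$ on $[2r+1,t_+]$, and $(k*b)_t\ge\beta/2$ on $[t_-,-2r]$. Summing $S_{t-1}-S_t=(k*b)_t$ outward from the edge and using $S\ge0$ proves claim 3. ∎
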